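# Polynomial Minimax Rates for Additive Measurement Error Regression with Validation Data and Independent Ordinary Smooth Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of Yin and Liu for nonparametric regression with mismeasured covariates and validation data contains a measure of ill-posedness. When the true and surrogate covariates have a smooth joint density, the bound is slower than every power of the sample size. We remove this factor under the following conditions. The regression noise is independent of the covariates and ordinary smooth. The regression function is additive, with generic (nondegenerate) components of Sobolev smoothness $s>7/2$. The design is smooth and satisfies a qualitative injectivity condition. Both error laws are unknown, and no measurement error model is specified.

A minimum distance estimator then converges at an explicit polynomial rate in every dimension, even under normal measurement errors. For comparable sample sizes, the rate is minimax in the supremum norm up to a logarithm. If some component is not monotone, we also find the exact $L_2$ exponent; with one covariate this requires noise of order at least $3/2$. No uniform polynomial rate exists if any one of additivity, nondegeneracy, independence or ordinary smoothness is dropped.

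**Keywords:** Additive Model, Ill-Posed Inverse Problem, Measurement Errors, Minimax Rate, Validation Data

## 1. Introduction

Consider the regression model

$$Y=g(X)+\varepsilon,\qquad X\in\mathcal X=[0,1]^d, \tag{1}$$

in which a surrogate $W$ is recorded in place of $X$. The data are a primary sample $\{(Y_i,W_i)\}_{i=1}^N$ and an independent validation sample $\{(X_i,W_i)\}_{i=N+1}^{N+n}$. The response and the true covariate are never observed together.

Conditioning on $W$ gives an integral equation $Tg=m$, whose kernel is the density $f_{XW}$. Extending the scalar theory of [2], Yin and Liu [1] solve it with $q$ basis functions. For $n\asymp N$, their main theorem states that

$$\|\hat g-g\|_X=O_P\left\{q^{-s/d}+\tau_n\left[q^{-r/d}+(q/N)^{1/2}+(q/n)^{1/2}\right]\right\}. \tag{2}$$

Here $\|\cdot\|_X$ is the norm of $L_2(f_X)$, the indices $s$ and $r$ measure the smoothness of $g$ and $m$, and $\tau_n$ is the sieve measure of ill-posedness of [3]. The factor $\tau_n$ is at least the reciprocal of the $q$th singular value of $T$. If $f_{XW}\in C^\infty$, it therefore grows faster than every power of $q$, and no choice of $q$ makes (2) polynomial in $N$.

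The same equation arises in instrumental regression. Minimax rates are established in [4]–[6], and [7] [8] give recent results for two-stage kernel estimators. All these rates deteriorate with the ill-posedness of $T$. Likewise, the optimal rate in [9] is logarithmic under normal measurement error. These results concern models that restrict the conditional mean of $\varepsilon$.

Independence of the noise carries more information. It is used for identification in [10], and for instrumental regression with jointly observed $(Y,X,W)$ in [11]. The work closest in spirit to ours is on unlinked regression [12]–[14]. There a monotone function of one variable is recovered from the marginal laws of $X$ and $Y$, with a noise law that is known or estimated from extra data. In particular, [14] obtains a polynomial rate for ordinary smooth noise. We borrow from this literature the idea of deconvolving the response by minimum distance. Cancelling an unknown convolution factor through a ratio of Fourier transforms is also a classical device (see [15]).

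In this article we show that $\tau_n$ can be eliminated when the noise is independent and ordinary smooth and $g$ is a sufficiently smooth, nondegenerate additive function. Additivity is no restriction when $d=1$. We allow any number of mismeasured covariates, non-monotone components and an unknown noise law. The design must be smooth and injective, but no bound on its ill-posedness is needed. The main step is to prove that finitely many functions of $W$ control $g$ at all relevant resolutions. Our conditions on $g$ and $\varepsilon$ are stronger than those of [1], and we prove that none of the four structural ones can simply be omitted.

Section 2 defines the estimator, and Section 3 states upper and lower bounds. Section 4 evaluates them in examples, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Methodology

Let $\phi_1=1,\phi_2,\ldots$ be uniformly bounded functions of $W$, such as the cosine basis used in [1]. Put

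$$u_j(x)=f_X(x)\,E\{\phi_j(W)\mid X=x\}.$$

For functions $\varphi$ and $v$, let $\varphi_\#v$ be the signed measure $A\mapsto\int_{\varphi(x)\in A}v(x)\,dx$. If $\varepsilon$ has law $\mu$ and is independent of $(X,W)$, then

$$E\{\phi_j(W)I(Y\in A)\}=(\mu*g_\#u_j)(A). \tag{3}$$

The two samples provide the empirical quantities

$$\hat G_j(A)=\frac1N\sum_{i=1}^N\phi_j(W_i)I(Y_i\in A),\qquad \hat U_j(x)=\frac1n\sum_{i=N+1}^{N+n}\phi_j(W_i)I(X_i\le x),$$

where $X_i\le x$ is read coordinatewise. Let $\sigma=(\log N/N)^{1/2}$. For a signed measure $G$ on the line, define

$$\|G\|_\sigma=\sup_{A\text{ an interval}}\frac{|G(A)|}{\sigma+\min(1,|A|)^{1/2}}.$$

A candidate consists of an additive function $\varphi$ in the Sobolev space $\mathcal W_2^s(\mathcal X)$, a probability law $\nu$ on $\mathbb R$, and functions $v_1,v_2,\ldots\in C^K(\mathcal X)$. Here $K$ is a large fixed integer. With $\bar Y$ the mean response, the criterion is

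$$\begin{aligned}\mathcal L(\varphi,\nu,v)={}&\|\varphi\|_{\mathcal W_2^s}+\sqrt N\left|\bar Y-\int\varphi v_1\right|\\&+\sup_j2^{-j}\left\{\|v_j\|_{C^K}+\sqrt n\sup_x\left|\int_{[0,x]}v_j-\hat U_j(x)\right|+\frac{\|\nu*\varphi_\#v_j-\hat G_j\|_\sigma}{\sigma}\right\}.\end{aligned} \tag{4}$$

The estimator $\hat g$ is the first entry of any candidate with $\mathcal L\le\inf\mathcal L+1$. If the selection is not measurable, probabilities are understood as outer probabilities.

**Remark 1.** The estimator uses only $s$, $K$ and the $\phi_j$. It does not require the smoothness of the noise or the number of turning points of $g$.

## 3. Theoretical Properties

Write $\mathcal F\mu(\xi)=\int e^{i\xi y}\mu(dy)$. Fix a Schwartz function $\Psi_0$ whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$. For $i\ge1$, let $\Psi_i(y)=2^i\Psi_0(2^iy)-2^{i-1}\Psi_0(2^{i-1}y)$. Put $m_0=5d+1$. We use the following conditions.

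**A1.** (i) $g(x)=g(0)+\sum_{k=1}^dg_k(x_k)$ with $g_k(0)=0$, and $\|g\|_{\mathcal W_2^s}\le c_0$ with $s>7/2$. (ii) For each $k$, $|g_k'|+|g_k''|\ge1/c_0$ on $[0,1]$, and $|g_k'(0)|,|g_k'(1)|\ge1/c_0$.

**A2.** The noise $\varepsilon$ is independent of $(X,W)$. It has mean zero, finite variance and a bounded density.

**A3.** $\mathcal F\mu$ has no zeros, and for some $b>1$ we have $\|\mathcal F^{-1}(\mathcal F\Psi_i/\mathcal F\mu)\|_1\le C2^{ib}$ for all $i\ge0$.

**A4.** (i) $\sup_j\|u_j\|_{C^k}<\infty$ for every $k$. (ii) The span of the $u_j$ is dense in $C^{m_0}(\mathcal X)$.

**Remark 2.** Condition A1(ii) is generic. The functions that satisfy it for some $c_0$ form an open subset of $\mathcal W_2^s[0,1]$. By Sard's theorem, this subset contains $f(x)+\lambda x$ for every $f$ and almost every $\lambda$.

Condition A3 is ordinary smoothness. If $|\mathcal F\mu(\xi)|\ge c(1+|\xi|)^{-b_0}$, it holds for every $b>1$ with $b\ge(3b_0+1)/2$. If also $|(\mathcal F\mu)'(\xi)|\le C(1+|\xi|)^{-b_0-1}$ after a translation of $\mu$, then $b\ge b_0$ suffices. Both facts follow from $\|f\|_1^2\le C\|\mathcal Ff\|_2\|(\mathcal Ff)'\|_2$. For Laplace noise, $b=2$.

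When $f_{XW}$ is smooth on $\mathcal X^2$ and the $\phi_j$ form a basis, A4(ii) says that $T$ is injective on the dual of $C^{m_0}$.

Let $d_1$ be the number of monotone components of $g$, and define

$$D=\begin{cases}2s+4b+2d+2d_1-5,&d_1<d,\\ 2s+2b+2d-4,&d_1=d.\end{cases} \tag{5}$$

**Theorem 1.** *Assume A1–A4, fix $\gamma>0$, and take $K$ sufficiently large in terms of $s,d,\gamma$. The following bounds hold as $N,n\to\infty$, uniformly over all $g$ that satisfy A1 with the given $d_1$.*

*(i) If $d_1<d$, then*

$$\|\hat g-g\|_\infty=O_P\left\{(\log N/N)^{(s-1/2)/D}+n^{-(s-1/2)/(2s+1)+\gamma}\right\}.$$

*(ii) If $d_1<d$, and either $d\ge2$ or $b\ge3/2$, then*

$$\|\hat g-g\|_2=O_P\left\{N^{-s/D+\gamma}+n^{-s/(2s+3)+\gamma}\right\}.$$

*(iii) If $d_1=d$, then*

$$\|\hat g-g\|_\infty=O_P\left\{(\log N/N)^{(s-1/2)/D}+n^{-1/2+\gamma}\right\}.$$

Each bound also holds for $\|\hat g-g\|_X$. In contrast to (2), the measurement error affects only the constants. If $n\asymp N$ as in [1] and $\gamma$ is small, the first term dominates in each part. That term cannot be improved by any power of $N$.

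**Theorem 2.** *Let $f_{XW}$ be positive and $C^\infty$ on $\mathcal X^2$, and let $\mathcal F\mu(\xi)=(1+\xi^2)^{-b/2}$ with $b>1$. Suppose both are known and A2 holds. Let $\mathcal N$ be any $\mathcal W_2^s$-neighbourhood, among additive functions, of a function that satisfies A1 and has $d_1$ monotone components. There is $c>0$ such that, for all large $N$, all $n$ and every estimator $\tilde g$,*

$$\sup_{g\in\mathcal N}P\left(\|\tilde g-g\|_\infty\ge cN^{-(s-1/2)/D}\right)\ge\frac14,\qquad \sup_{g\in\mathcal N}P\left(\|\tilde g-g\|_2\ge cN^{-s/D}\right)\ge\frac14.$$

This noise law satisfies A3 with the same $b$. Thus, for $n\asymp N$, ignorance of the two error laws does not change the exponents in Theorem 1. The next result explains the structural conditions.

**Theorem 3.** *Let $f_{XW}\in C^\infty(\mathcal X^2)$ be known, and let $g^0$ be additive and $C^\infty$. Consider the functions $g=g^0+h$ in any $\mathcal W_2^s$-neighbourhood of $g^0$, in one of the following models. In (i)–(iii), the noise is independent of $(X,W)$ and has a known law.*

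*(i) $d\ge2$ and $h=h(x_1,x_2)$.*

*(ii) $h=h(x_1)$, and the first component of $g^0$ is constant on an interval.*

*(iii) $h=h(x_1)$, and the noise is normal.*

*(iv) $h=h(x_1)$, and the noise need only satisfy $E(\varepsilon\mid X,W)=0$ and $E(\varepsilon^2\mid X,W)\le3$.*

*For every $c>0$, all large $N$, all $n$ and every estimator $\tilde g$, the supremum over the model of $P(\|\tilde g-g\|_2\ge N^{-c})$ is at least $1/4$.*

## 4. Numerical Properties

We verify A4 for two designs and evaluate the exponents. No simulation is reported.

**Example 1.** Let $f_X$ be positive and $C^\infty$ on $\mathcal X$. Let $W=X+U$, where $U$ is independent of $X$ and has an arbitrary unknown law. Some coordinates of $U$ may vanish, so error-free covariates are included. Let the $\phi_j$ enumerate $\cos(\xi^{\mathrm T}w)$ and $\sin(\xi^{\mathrm T}w)$ for rational $\xi$ with $|\xi|\le1$. The complex span of the $u_j$ contains $f_X(x)e^{i\xi^{\mathrm T}x}$ for all small rational $\xi$. Differentiation at $\xi=0$ shows that its closure contains $f_X$ times every polynomial. Hence A4 holds.

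**Example 2.** Let $(X,W)$ be a normal vector truncated to $\mathcal X^2$, so that $f_{XW}(x,w)=p_1(x)p_2(w)e^{x^{\mathrm T}Aw}$. Suppose $A$ is invertible, and use the cosine basis. A continuous functional on $C^{m_0}$ that annihilates all $u_j$ annihilates $p_1(x)e^{x^{\mathrm T}Aw}$ for $w\in\mathcal X$, and then for all $w$ by analyticity. It therefore annihilates $p_1$ times every polynomial, so it is zero and A4 holds. For this design, (2) gives no positive power of $N$, while Theorems 1 and 2 give Table 1.

**Table 1.** Minimax exponents for Laplace noise, $s=4$ and $n\asymp N$.

| $d$ | $d_1$ | Supremum norm | $L_2$ norm |
|---|---|---|---|
| 1 | 0 | 7/26 | 4/13 |
| 1 | 1 | 7/20 | at least 7/20 |
| 2 | 0 | 7/30 | 4/15 |
| 2 | 1 | 7/34 | 4/17 |
| 2 | 2 | 7/24 | at least 7/24 |

## 5. Discussion

Under A1–A4, the rate depends on the smoothness of the regression noise and the shape of the components. When one component is estimated, the others act as further noise. Each monotone component adds 1 to the effective noise order, and each non-monotone component adds $1/2$. This is why the dimension appears in (5) although the model is additive.

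We have not determined the exact logarithmic factors, the sharp dependence on $n$ when $n$ is much smaller than $N$, or the exact $L_2$ exponent outside Theorem 1(ii). The constants can be large when $W$ is weakly informative. The criterion (4) is not convex, and we make no claim about efficient computation.

## Appendix

Put $\alpha=s-1/2$. Let $\kappa_k=1$ if $g_k$ is monotone, and $\kappa_k=1/2$ otherwise. Set

$$\kappa=\sum_k\kappa_k,\qquad \kappa_0=\min_k\kappa_k,\qquad b_*=b+\kappa-\kappa_0.$$

Then $D=2\alpha+(2b_*-1)/\kappa_0$.

### Proof of Theorem 1

Lemma 1 reduces the theorem to a deterministic statement. Lemmas 2–5 treat a single component, and Lemma 6 combines the components and removes the unknown noise law.

**Lemma 1.** *$\mathcal L(g,\mu,u)=O_P(1)$, uniformly in $g$.*

*Proof.* The term involving $\bar Y$ is bounded by Chebyshev's inequality. The expected supremum of an empirical process over a uniformly bounded VC class is bounded ([16], Theorem 2.14.1). Hence $E\sup_x|\hat U_j(x)-\int_{[0,x]}u_j|\le Cn^{-1/2}$ for all $j$, and these bounds can be summed with weights $2^{-j}$.

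Let $G_j=\mu*g_\#u_j$. Divide the line into $N$ intervals, called cells, each of probability $1/N$ under the law of $Y$. Apply Bernstein's inequality at level $(j+3)\log N$ to each union $A$ of consecutive cells. With probability tending to one, for all $j$ and all such $A$,

$$|(\hat G_j-G_j)(A)|\le Cj\{\sigma P(Y\in A)^{1/2}+\sigma^2\}.$$

The case $j=1$ bounds the empirical mass of each cell by $C\sigma^2$, so the inequality extends to all intervals. Finally, $P(Y\in A)\le C\min(1,|A|)$ by A2. □

**Reduction.** Let $\rho=n^{-\{1-(m_0+d)/K\}/2}$. On the event $\mathcal L(g,\mu,u)\le B$, the selected candidate $(\varphi,\nu,v)$ satisfies

$$\begin{gathered}\|\varphi\|_{\mathcal W_2^s}\le C,\qquad \|\nu*\varphi_\#v_j-\mu*g_\#u_j\|_\sigma\le C_j\sigma,\\ \|v_j-u_j\|_{C^{m_0}}\le C_j\rho,\qquad \left|\int(\varphi-g)f_X\right|\le C(\sigma+\rho).\end{gathered} \tag{6}$$

For the third bound, apply $\|V\|_{C^k}\le C\|V\|_\infty^{1-k/K}\|V\|_{C^K}^{k/K}$ to $V(x)=\int_{[0,x]}(v_j-u_j)$ with $k=m_0+d$.

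It suffices to prove the following: every deterministic sequence satisfying A1 and (6), with $N,n\to\infty$, has a subsequence along which $\varphi-g$ obeys the asserted bounds. We suppress the sequence index. Constants and "fixed" objects may depend on the subsequence, and all statements hold sufficiently far along it.

By compact embedding, we may assume $g\to g^*$ and $\varphi\to\varphi^*$ in $C^3$. By (6), $\nu*\varphi_\#u_j-\mu*g_\#u_j\to0$ uniformly on intervals. The case $j=1$ shows that the laws $\nu$ are tight, so we may assume $\nu\to\nu^*$ weakly. Then $\nu^**\varphi^*_\#u_j=\mu*g^*_\#u_j$ for every $j$. By A4(ii),

$$\mathcal F\nu^*(\xi)e^{i\xi\varphi^*(x)}=\mathcal F\mu(\xi)e^{i\xi g^*(x)}\quad\text{for all }x,\xi.$$

Thus $\varphi^*-g^*$ is constant. Normalize $\varphi_k(0)=0$, and put $h_k=\varphi_k-g_k$ and $\omega_k=\|h_k\|_\infty$. Both $\varphi_k$ and $g_k$ tend to $g_k^*$ in $C^3$. In particular $\omega_k\to0$, and $\|h_k'\|_\infty\le C\omega_k^{1/2}$ by interpolation.

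Fix $a\in(1/2,1)$ with $a+1<b+\kappa$, and set $a_k=a+1/2-\kappa_k\in(0,1)$.

**Notation.** Throughout, $t=2^{-i}$, $\Delta_if=\Psi_i*f$, and $\delta$ is the unit mass at zero. For tempered distributions, define

$$|f|_\beta=\sup_{i\ge0}t^\beta\|\Delta_if\|_\infty,\qquad [f]_\beta=\sup_{i\ge0}t^{-\beta}\|\Delta_if\|_1.$$

The distributions with $[f]_\beta<\infty$ for some real $\beta$ form a convolution algebra, because

$$\|\Delta_i(f_1*f_2)\|_p\le\sum_{|i'-i|\le1}\|\Delta_{i'}f_1\|_1\,\|\Delta_if_2\|_p,\qquad p=1,\infty. \tag{7}$$

Inverses and fractions refer to this algebra. Thus A3 says that $[\mu^{-1}]_{-b}<\infty$. Also $|f|_1\le C[f]_0$.

The norm $|\cdot|_\beta$ is that of the Besov space $B_{\infty,\infty}^{-\beta}$, the dual of $B_{1,1}^\beta$. We use three standard facts (see [17], Chapter 2).

- The operator $1-\partial^2$ is an isomorphism from $B_{\infty,\infty}^{-\beta}$ onto $B_{\infty,\infty}^{-\beta-2}$.
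- For $0<\beta<1$, multiplication by the indicator of a half-line, or by a bounded Lipschitz function, is bounded for $|\cdot|_\beta$.
- For distributions supported in a fixed compact interval, $|\partial f|_{\beta+1}\asymp|f|_\beta$.

In Lemmas 2–5 we fix $k$ and write $g,\varphi,h$ for $g_k,\varphi_k,h_k$. Call the critical points and the endpoints $0,1$ the *marked points*. Each is a local minimum or maximum. The marked points of $g$ and $\varphi$ converge to those of $g_k^*$, and we give corresponding points the same label $c$. Fix smooth cutoffs $\chi_c$ with small disjoint supports, equal to 1 near the limiting points.

For $f=g$ or $\varphi$, the coordinate $z=\operatorname{sign}(x-c)|f(x)-f(c)|^{1/2}$ is a $C^2$ diffeomorphism near a critical point $c$, with uniform bounds. Denote its inverse by $x(z)$. Let $\mathcal V$ be the unit ball of $C^4[0,1]$, and put

$$v^\circ=v-\sum_{c:\,\varphi'(c)=0}v(c)\chi_c.$$

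**Lemma 2.** *Let $f=g$ or $\varphi$.*

*(a) For $v\in\mathcal V$, we have $\|\Delta_if_\#v\|_1\le C\{t+t^{1/2}\max_{f'(c)=0}|v(c)|\}$, an empty maximum being zero. If $f$ is monotone and $v(0)=v(1)=0$, the bound improves to $Ct^2$.*

*(b) For each marked point $c$ there is a fixed smooth $w_c\ge0$, supported in the support of $\chi_c$, such that $[(f_\#w_c)^{-1}]_{-\beta}\le C$. Here $\beta=1/2$ at a critical point and $\beta=1$ at an endpoint. The inverse is supported in $[-f(c),\infty)$ at a minimum, and in $(-\infty,-f(c)]$ at a maximum.*

*Proof.* (a) Each monotone branch contributes the density $(v/|f'|)\circ f^{-1}$. If $v$ vanishes at the critical points, then $v/f'$ is bounded in $C^1$. The density then has bounded variation, which gives $Ct$. At a critical point, the density of $f_\#\chi_c$ is $|y-f(c)|^{-1/2}$ times a function of bounded variation with bounded support. Its $L_1$ modulus of continuity is $O(t^{1/2})$. In the last case, the density is continuous and its derivative has bounded variation.

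(b) By symmetry and translation, take a minimum with $f(c)=0$. For $\lambda>0$, let $w_c$ be $\chi_c$ times a sufficiently good polynomial approximation in $C^1$ to $\exp[-\lambda\{g_k^*-g_k^*(c)\}]$. We can then assume $\|w_ce^{\lambda f}-\chi_c\|_{C^1}\le1/2$. A change of variables shows that $f_\#w_c$ has density $e^{-\lambda y}y^{\beta-1}J(y)$ on $y>0$. Here $J(0+)\asymp1$ and $|J'(y)|\le Cy^{-1/2}$, with constants independent of $\lambda$.

Let $k_\beta(y)=y_+^{\beta-1}e^{-\lambda y}/\Gamma(\beta)$ and $k_0=\delta$. Then $k_{1-\beta}*f_\#w_c=e^{-\lambda y}A(y)I(y>0)$, where $A=J$ if $\beta=1$, and

$$A(y)=\pi^{-1/2}\int_0^1J(y\tau)\{\tau(1-\tau)\}^{-1/2}\,d\tau$$

if $\beta=1/2$. In both cases $A(0+)\asymp1$ and $|A'(y)|\le Cy^{-1/2}$. Consequently

$$(\lambda+\partial)k_{1-\beta}*f_\#w_c=A(0+)(\delta+\varpi),$$

where $\varpi$ is a measure on $[0,\infty)$ of total variation at most $C\lambda^{-1/2}$. Fix $\lambda$ so that this is at most $1/2$. The required inverse is $A(0+)^{-1}(\lambda+\partial)k_{1-\beta}*\sum_{l\ge0}(-\varpi)^{*l}$. □

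Define $P_v=\varphi_\#v$, $Q_v=g_\#v$ and $B_v^h=\varphi_\#(hv)$. For a family $E=(E_v)$ that is linear in $v$, and a set $\mathcal U$ of functions, put

$$\|E\|_{\mathcal U,i}=\sup_{v\in\mathcal U}t^{1+a_k}\left(\|\Delta_iE_{v^\circ}\|_\infty+t^{1/2}\|\Delta_iE_v\|_\infty\right),\qquad \|E\|_{\mathcal U}=\sup_i\|E\|_{\mathcal U,i}.$$

Finally, let $H_k=\inf_{y\in\mathbb R}\|\partial B^{h-y}\|_{\mathcal V}$.

**Lemma 3.** *We have $\|P-Q\|_{\mathcal V,i}\le C\omega_k\max(t,\omega_k)^{a_k}$ and $\|P-Q+\partial B^h\|_{\mathcal V}\le C\omega_k^{1+a_k}$.*

*Proof.* Let $f=g+\tau h$ with $0\le\tau\le1$. For every interval $A$, the set $\{f\in A\}$ has measure at most $C|A|^{1/2}$, and $\int_{f\in A}|f'|\le C|A|$. Moreover $|v^\circ|\le C|\varphi'|\le C(|f'|+\omega_k^{1/2})$. Hence

$$\int t^{-1}\{1+|y-f(x)|/t\}^{-2}\left(|v^\circ|+t^{1/2}|v|\right)dx\le C\lambda_t,$$

where $\lambda_t=1$ in the monotone case and $\lambda_t=1+(\omega_k/t)^{1/2}$ otherwise. Taylor expansion of $\Psi_i$ to first and second order gives

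$$\|P-Q\|_{\mathcal V,i}+\|\partial B^h\|_{\mathcal V,i}\le Ct^{a_k}\omega_k\lambda_t,\qquad \|P-Q+\partial B^h\|_{\mathcal V,i}\le Ct^{a_k-1}\omega_k^2\lambda_t.$$

In the non-monotone case $a_k>1/2$, so the first claim follows. For the second, use the first bound when $t<\omega_k$ and the second bound otherwise. □

The next lemma shows that finitely many weights $v$ control all the others, even in the presence of an unknown convolution factor.

**Lemma 4.** *There is a fixed finite set $\mathcal U_k\subset C^\infty[0,1]$, containing all $\chi_c$, with the following property. If $[\Theta]_0<\infty$ and $E_v=\Theta*P_v+P_v-Q_v$, then*

$$\|E\|_{\mathcal V}+H_k\le C\left(\|E\|_{\mathcal U_k}+\omega_k^{1+a_k}\right),$$

*where $C$ does not depend on $\Theta$.*

*Proof.* Split $1-\sum_{c\text{ critical}}\chi_c$ into smooth functions $\psi$, one on each monotone branch. Let $\mathcal U_k$ consist of these functions and all $w_c,\chi_c,x\chi_c,x^2\chi_c$. By Lemma 3, we may replace $E$ by $\Lambda_v=\Theta*P_v-\partial B_v^h$. Put $\Gamma=\|\Lambda\|_{\mathcal U_k}$.

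*Step 1: the convolution factor.* Let $w_-$ and $w_+$ be the functions of Lemma 2(b) at a minimum and a maximum. Put $\Theta_\pm=\Lambda_{w_\pm}/P_{w_\pm}$. Then $|\Theta_\pm|_{2+a_k}\le C\Gamma$ by (7); at an endpoint we use $w_\pm^\circ=w_\pm$.

We have $\Theta-\Theta_\pm=\partial B^h_{w_\pm}/P_{w_\pm}$. By the support statement in Lemma 2(b), $\Theta=\Theta_-$ on $(-\infty,0)$ and $\Theta=\Theta_+$ on $(0,\infty)$. Write $\Theta_\pm=(1-\partial^2)S_\pm$, and set

$$\Theta_0=(1-\partial^2)\{S_-I(y<0)+S_+I(y>0)\}.$$

Then $|\Theta_0|_{2+a_k}\le C\Gamma$. The difference $\Theta-\Theta_0$ is supported at zero and has finite norm $|\cdot|_{2+a_k}$. As $a_k<1$, it equals $y_0\delta+y_1\partial\delta$ for some constants $y_0,y_1$. Therefore

$$\Lambda_v-\Theta_0*P_v=y_0P_v-\partial B_v^{h-y_1}. \tag{8}$$

Lemma 2(a) gives $\|\Theta_0*P\|_{\mathcal V}\le C\Gamma$ and $\|P\|_{\mathcal V}\le C$. Take $v=w_-$ in (8), and apply both sides to a fixed test function equal to 1 near the range of $\varphi$. This gives $|y_0|\le C\Gamma$. Writing $B=B^{h-y_1}$, we conclude that $\|\partial B\|_{\mathcal U_k}\le C\Gamma$. By (8), it remains to prove the same bound over $\mathcal V$.

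*Step 2: arbitrary weights.* Let $v\in\mathcal V$. On each branch, $v^\circ\psi=F(\varphi)\psi$ with $F$ bounded and Lipschitz. Near a critical point $c$, we use an elementary form of Whitney's argument for even functions [18]. Put $\tilde v=v^\circ/(x-c)\in C^3$ and

$$F_1(z)=\int_0^1\tilde v'\{\tau x(z)+(1-\tau)x(-z)\}\,d\tau,\qquad F_0(z)=\tilde v(x(z))-F_1(z)\{x(z)-c\}.$$

Both functions are even and bounded in $C^2$. They are therefore Lipschitz functions of $z^2$, and hence of $\varphi$. Moreover

$$v^\circ\chi_c=F_0\cdot(x-c)\chi_c+F_1\cdot(x-c)^2\chi_c.$$

It follows that $v^\circ=\sum_{w\in\mathcal U_k}F_w(\varphi)w^\circ$, with the $F_w$ uniformly bounded and Lipschitz. Thus $B_{v^\circ}=\sum_wF_wB_{w^\circ}$, and the multiplier property gives $|B_{v^\circ}|_{a_k}\le C\Gamma$. Since $B_v-B_{v^\circ}$ is a bounded combination of the $B_{\chi_c}$, we obtain $\|\partial B\|_{\mathcal V}\le C\Gamma$. □

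**Lemma 5.** *For all $\eta$ below a fixed positive constant,*

$$\omega_k\le C\left(\eta^\alpha+H_k\eta^{-a_k/\kappa_k}\right).$$

*If $\kappa_k=1/2$, then also $\inf_y\|h-y\|_2\le C(\eta^s+H_k\eta^{-a-1/2})$.*

*Proof.* Fix $y$ and put $M_y=\|\partial B^{h-y}\|_{\mathcal V}$. Let $\zeta$ be a fixed smooth probability density, rescaled to an interval of length $\ell\le1$. Its $B_{1,1}^\beta$ norm is $O(\ell^{-\beta})$ for $\beta>0$. By duality, for $w$ bounded in $C^4$,

$$\left|\int\zeta(\varphi)(h-y)w\right|\le CM_y\left\{\ell^{-a_k}+\ell^{-a_k-1/2}\max_{\varphi'(c)=0}|w(c)|\right\}. \tag{9}$$

Suppose first that $x_0$ is at least a fixed distance from the critical points. Take an interval $I$ of length $\eta$ containing $x_0$, and rescale $\zeta$ to $\varphi(I)$. Let $w$ be a cutoff within this branch, equal to 1 on $I$ and zero at the critical points. Then (9) gives

$$|h(x_0)-y|\le\int_I|h'|+CM_y\eta^{-a_k}.$$

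Now let $x_0=x(z_0)$ be near a critical point $c$, say with $z_0\ge0$, and put $r=z_0+\eta$. The intervals $I_\pm=x(\pm[r,r+\eta])$ have the same image under $\varphi$, of length $\ell\asymp r\eta$. Rescale $\zeta$ to that image. Let $\bar x$ be the barycentre of $\zeta(\varphi(x))\,dx$ on $I_-$, and take $w=(x-\bar x)\chi_c$.

The weight $\zeta(\varphi)w$ is nonnegative on $I_+$, with integral of order 1. On $I_-$, it has integral zero and bounded absolute integral. Also $|w(c)|\le Cr$. Hence (9) gives

$$|h(x_0)-y|\le C\int_{\{|x-x_0|\le C\eta\}\cup I_-}|h'|+CM_y\,r^{1/2-a}\eta^{-a-1/2}.$$

Take norms in $x_0$, using $1/2<a<1$, and then the infimum over $y$. We obtain

$$\inf_y\|h-y\|_\infty\le C\eta\|h'\|_\infty+CH_k\eta^{-a_k/\kappa_k},\qquad \inf_y\|h-y\|_2\le C\eta\|h'\|_2+CH_k\eta^{-a-1/2}.$$

The derivative terms are absorbed by the interpolation inequality

$$\eta\|f'\|_p\le\epsilon\|f\|_p+C_\epsilon\eta^{\alpha+1/p}\|f\|_{\mathcal W_2^s},\qquad p=2,\infty.$$

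Finally, $h(0)=0$ implies $\omega_k\le2\inf_y\|h-y\|_\infty$. □

We now restore the component indices and put $H=\max_kH_k$.

**Lemma 6.** *If $\max(\sigma^2,\omega_1,\ldots,\omega_d)\le\ell\le1$, then*

$$H\le C\left(\sigma\ell^{a+1-b-\kappa}+\rho+\max_k\ell^{a_k}\omega_k\right).$$

*Proof.* Absorb $g(0)$ into $\mu$ and $\varphi(0)$ into $\nu$. This does not affect A3. Choose $w_k$ from Lemma 2(b), at a critical point if there is one and at an endpoint otherwise. Put $w=w_1\otimes\cdots\otimes w_d$. For $f=\varphi,g$, define

$$R_k^f(v)=\frac{f_{k\#}v}{f_{k\#}w_k},\qquad R^f(v)=\frac{f_\#v}{f_\#w},\qquad e_k=R_k^\varphi-R_k^g,\qquad e=R^\varphi-R^g.$$

By additivity, $R^f$ of a tensor product is the convolution of the $R_k^f$ of its factors. The family $E_{k,v}=g_{k\#}w_k*e_k(v)$ has the form required in Lemma 4, since

$$E_{k,v}=(P_v-Q_v)-(P_{w_k}-Q_{w_k})*\frac{P_v}{P_{w_k}}. \tag{10}$$

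Let $M=\max_k\|E_k\|_{\mathcal V}$, which is finite by Lemma 2. The same lemma and (7) give

$$t^{1+a_k}\|\Delta_iE_{k,v}\|_\infty\asymp t^{a+3/2}\|\Delta_ie_k(v)\|_\infty. \tag{11}$$

*Step 1: weights that are not products.* Extend $v\in C^{m_0}(\mathcal X)$ to a periodic function on a larger cube. Its Fourier series gives

$$v=\sum_l v_{l1}\otimes\cdots\otimes v_{ld},\qquad \sum_l\prod_k\|v_{lk}\|_{C^4}\le C\|v\|_{C^{m_0}}. \tag{12}$$

In particular, $[R^f(v)]_0\le C\|v\|_{C^{m_0}}$.

Let $\mathcal S_k$ be the set of critical points of $\varphi_k$, or $\{0,1\}$ if there are none. Put $\mathcal S=\prod_k\mathcal S_k$. We claim that

$$t^{a+3/2}\|\Delta_ie(v)\|_\infty\le CM\|v\|_{C^{m_0}}\quad\text{if }v=0\text{ on }\mathcal S\text{ and }t\ge\ell. \tag{13}$$

Split each factor in (12) into $\sum_{c\in\mathcal S_k}v_{lk}(c)\chi_c$ and a remainder that vanishes on $\mathcal S_k$. The products with no remainder factor sum to zero, because $v=0$ on $\mathcal S$.

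Consider any other product, with a remainder in position $k'$. Telescope $e$ into $d$ terms, each a convolution of one $e_k$ with ratios from the other positions. If $k=k'$, the definition of $M$ and (11) give the desired bound. If $k\ne k'$, they give it with an extra factor $t^{-1/2}$. By Lemma 2, this is cancelled by the ratio in position $k'$, whose blocks near $i$ have $L_1$ norm $O(t^{1/2})$. For $R_{k'}^g$ we use that the remainder, at the critical points of $g_{k'}$, is $O(\|h_{k'}'\|_\infty)=O(t^{1/2})$. This proves (13).

*Step 2: use of the data.* Put $\mathcal E=\sigma\ell^{a+1-b-\kappa}+\rho$. Let $v=\sum_{j\le J}c_jv_j$ and $u=\sum_{j\le J}c_ju_j$, where $J$ is fixed and the coefficients are bounded. Let $G=\nu*\varphi_\#v-\mu*g_\#u$. Integration by parts and (6) give, for $t\ge\ell$,

$$\|\Delta_iG\|_\infty\le\|G\|_\sigma\int|\Psi_i'(y)|(\sigma+|y|^{1/2})\,dy\le C\sigma t^{-1/2}.$$

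Define $\Omega=(\nu*\varphi_\#w)/(\mu*g_\#w)-\delta$, which does not depend on $v$. We have the exact identity

$$e(v)+\Omega*R^\varphi(v)=\frac{G}{\mu*g_\#w}+R^g(u-v).$$

The $i$th block of the right side is bounded by $C(\sigma t^{-1/2-b-\kappa}+\rho t^{-1})$. Hence

$$t^{a+3/2}\|\Delta_i\{e(v)+\Omega*R^\varphi(v)\}\|_\infty\le C'\mathcal E\quad(t\ge\ell), \tag{14}$$

where $C'$ depends on $J$ and on the bound for the coefficients.

Given a fixed smooth $\bar w$ and $\epsilon>0$, we can choose such a $v$ with

$$v=\bar w\text{ on }\mathcal S,\qquad \|v-\bar w\|_{C^{m_0}}\le\epsilon. \tag{15}$$

Indeed, A4(ii) and (6) allow us to approximate $\bar w$ and the finitely many functions $\bigotimes_k\chi_{c_k}$, $(c_k)\in\mathcal S$. The values on $\mathcal S$ of the latter approximants form a matrix close to the identity. A small combination of them therefore corrects the values of the first approximant.

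First take $\bar w=w$. Since $e(w)=0$ and $R^\varphi(w)=\delta$, we have $[R^\varphi(v)-\delta]_0\le C\epsilon$, and (13) bounds $e(v)=e(v-w)$. For small $\epsilon$, (7) and (14) yield

$$t^{a+3/2}\|\Delta_i\Omega\|_\infty\le C_\epsilon\mathcal E+C\epsilon M\quad(t\ge\ell).$$

Next let $\bar w$ be $w$ with its $k$th factor replaced by $\psi\in\mathcal U_k$. Then $e(\bar w)=e_k(\psi)$, and $[R^\varphi(v)]_0$ is bounded independently of $\epsilon$. From (11) and (13)–(15), and since $\mathcal U_k$ contains the $\chi_c$, we get

$$\|E_k\|_{\mathcal U_k,i}\le C_\epsilon\mathcal E+C\epsilon M\quad(t\ge\ell),$$

where $C$ does not depend on $\epsilon$.

*Step 3: absorption.* For $t<\ell$, formula (10) and Lemmas 2 and 3 give $\|E_k\|_{\mathcal U_k,i}\le C\ell^{a_k}\omega_k$. Here we use $[P_{v^\circ}/P_{w_k}]_{1/2}\le C$ in the non-monotone case, and $w_k^\circ=w_k$ in the monotone case. Lemma 4 now gives

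$$M+H\le C_\epsilon\mathcal E+C\epsilon M+C\max_k\ell^{a_k}\omega_k.$$

Fixing $\epsilon$ with $C\epsilon\le1/2$ proves the lemma. In particular, $J$ stays fixed as the samples grow. □

**Proof of Theorem 1.** Put

$$p=\min_k(a_k+\alpha\kappa_k)=a+\tfrac12+(\alpha-1)\kappa_0,\qquad \ell_*=\max\{\sigma^{2/(\kappa_0D)},\rho^{1/p}\}.$$

Since $p+b+\kappa-a-1=\kappa_0D/2$, we have $\ell_*\ge\sigma$ and

$$\sigma+\rho\le\sigma\ell_*^{a+1-b-\kappa}+\rho\le2\ell_*^p.$$

Let $\ell_1=\max_k\omega_k^{1/(p-a_k)}$, so that $\max_k\ell_1^{a_k}\omega_k=\ell_1^p$ and $\ell_1\to0$. We show that $\ell_1\le C\ell_*$, and may suppose $\ell_1\ge\ell_*$. As $p-a_k\ge\alpha\kappa_0>1$, we have $\omega_k=o(\ell_1)$.

Lemma 5 with $\eta=(\theta\ell_1)^{\kappa_k}$ gives $\ell_1^p\le C\theta\ell_1^p+C\theta^{-1}H$ for $0<\theta<1$. Fixing $\theta$ small, we get $\ell_1^p\le CH$. Lemma 6 with $\ell=\theta'\ell_1$ then gives

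$$\ell_1^p\le C_{\theta'}\ell_*^p+C(\theta')^{a-1/2}\ell_1^p.$$

Fixing $\theta'$ small proves $\ell_1\le C\ell_*$. Thus

$$\omega_k\le C\ell_*^{p-a_k}\le C\ell_*^{\alpha\kappa_0}. \tag{16}$$

The last bound in (6) controls the additive constant in $\varphi-g$. Therefore

$$\|\varphi-g\|_\infty\le C\left(\sigma^{2\alpha/D}+\rho^{\alpha\kappa_0/p}\right).$$

As $a\downarrow1/2$, the exponent $\alpha\kappa_0/p$ tends to $\alpha/(\alpha+1)$ if $\kappa_0=1/2$, and to 1 if $\kappa_0=1$. Taking $a$ close to $1/2$ and $K$ large proves (i) and (iii).

Under the conditions of (ii), $\kappa_0=1/2$ and $b+\kappa\ge2$, so every $a\in(1/2,1)$ is admissible. Lemma 6 with $\ell=\ell_*$ and (16) give $H\le C\ell_*^p$. Put $\eta=\ell_*^{1/2}$. For non-monotone components, Lemma 5 gives $\inf_y\|h_k-y\|_2\le C\eta^{s-1+a}$. For monotone components, (16) gives $\omega_k\le C\eta^{\alpha+1}$. Using (6) again for the constant,

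$$\|\varphi-g\|_2\le C\max\{\sigma^{2/D},\rho^{1/(\alpha+2a)}\}^{s-1+a}.$$

Taking $a$ close to 1 and $K$ large proves (ii). □

### Proof of Theorem 2

The validation sample carries no information about $g$. By density, we may assume that $\mathcal N$ is centred at a $C^\infty$ function $g$. Relabel so that $\kappa_1=\kappa_0$, and put $q=1/\kappa_0\in\{1,2\}$. After translating and possibly reflecting $Y$, there is a smooth coordinate $z$ near an interior point in which $g_1=z^q$. Put

$$\eta=N^{-1/D},\qquad \ell=\eta^q,\qquad \omega=\theta\eta^\alpha,$$

where $\theta>0$ is small. Replace the first component by $g_\pm=z^q\pm\omega\psi(z/\eta)$, with $\psi$ smooth, odd and supported in $1\le|z|\le2$.

Fix an integer $L\ge2b_*$. Let $\psi$ range over the unit sphere of a fixed space of such functions, of dimension greater than $(L+1)^2$. By the Borsuk–Ulam theorem, we can choose $\psi$ so that

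$$\int(g_+^i-g_-^i)z^j\,dz=0,\qquad 0\le i,j\le L, \tag{17}$$

because the left sides are continuous and odd in $\psi$. For small $\theta$, both regression functions lie in $\mathcal N$. Their distance is of order $\theta\eta^\alpha$ in the supremum norm and $\theta\eta^s$ in $L_2$.

Write $x'=(x_2,\ldots,x_d)$, and let $f(z,x',w)$ be the design density in these coordinates. Define

$$S(y,z)=I(g_+(z)\le y)-I(g_-(z)\le y),\qquad F(y,x',w)=\int S(y,z)f(z,x',w)\,dz.$$

The function $S$ vanishes unless $|y|\le C\ell$ and $\eta\le|z|\le2\eta$, and $\int|S|\,dz\le C\omega\eta^{1-q}$. If $q=2$, then $S$ is odd in $z$, so only the odd part of $f$ contributes, and that part is $O(\eta)$. In both cases $|F|\le C\omega$.

Define $F_0$ by replacing $f$ with its Taylor polynomial of degree $L$ in $z$. Then $|F_0|\le C\omega$ and $|F-F_0|\le C\omega\eta^L$. By (17), $\int y^iF_0\,dy=0$ for $i<L$. On the lines $\operatorname{Im}\xi=\pm3/4$, it follows that

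$$|\mathcal FF_0(\xi)|\le C\omega\ell(\ell|\xi|)^L\quad\text{for }|\xi|\le1/\ell.$$

Use this for small $\xi$, and Plancherel's theorem for large $\xi$ and for $F-F_0$. As $b_*>1$, we get

$$\int(1+|\xi|)^{2-2b_*}|\mathcal FF(\xi,x',w)|^2\,d\operatorname{Re}\xi\le C\omega^2\ell^{2b_*-1}. \tag{18}$$

The same argument applies to every derivative of $F$ in $x'$.

Let $p_\pm(y,w)$ be the two densities of $(Y,W)$. Their transforms in $y$ satisfy

$$\mathcal F(p_+-p_-)(\xi,w)=-i\xi\,\mathcal F\mu(\xi)\int e^{i\xi\sum_{k\ge2}g_k(x_k)}\mathcal FF(\xi,x',w)\,dx'.$$

On the two lines, $|\mathcal F\mu(\xi)|\le C(1+|\xi|)^{-b}$. By Lemma 2(a) and (12), the integral is at most $C(1+|\xi|)^{\kappa_0-\kappa}\|\mathcal FF(\xi,\cdot,w)\|_{C^{m_0}}$ in modulus. Bound this norm by a Sobolev norm in $x'$. Plancherel's theorem and (18) then give

$$\iint(p_+-p_-)^2e^{3|y|/2}\,dy\,dw\le C\omega^2\ell^{2b_*-1}=C\theta^2/N.$$

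The noise is the difference of two independent Gamma$(b/2,1)$ variables, so its density is at least $ce^{-3|y|/2}$. The same lower bound holds for $p_-$. Hence the chi-square divergence for one observation is at most $C\theta^2/N$. For small $\theta$, the two sample laws are within total variation distance $1/2$. Le Cam's two-point argument gives both assertions. □

### Proof of Theorem 3

We use Prouhet's classical partition. Fix an integer $L$, and for $0\le i<2^L$ let $\epsilon_i$ be $-1$ raised to the sum of the binary digits of $i$. Since $\sum_i\epsilon_ix^i=\prod_{j<L}(1-x^{2^j})$, we have

$$\sum_i\epsilon_ii^j=0,\qquad 0\le j<L. \tag{19}$$

In cases (ii)–(iv), let $h_\tau(x)=\eta^{s+1}\psi\{(x_1-x_0-\tau)/\eta\}$. Here $\psi\ne0$ is smooth and supported in $(0,1)$, and $x_0$ is an interior point, chosen inside the flat interval in case (ii).

In case (i), we may assume that $g_2^0$ is not constant, as otherwise (ii) applies after relabelling. Use the local coordinates $(x_1,\,g_1^0(x_1)+g_2^0(x_2))$. Let $h_\tau$ be a smooth bump of height $\eta^{s+1}$ and width $\eta$ in these two coordinates, translated by $\tau$ in the first. This translation leaves $g^0$ unchanged.

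In case (iv), associate with $h$ the conditional density $\frac12e^{-|y-g^0(x)|}+h(x)k(y)$ for $Y$ given $(X,W)$. Here $k$ is bounded and compactly supported, with $\int k=0$ and $\int yk(y)\,dy=1$. For small $h$, this law belongs to the model and has regression function $g^0+h$.

For a Borel set $A$, put

$$\Pi_A(\tau)=P_{g^0+h_\tau}\{(Y,W)\in A\}-P_{g^0}\{(Y,W)\in A\}.$$

Change the variable of integration so that the bump does not depend on $\tau$. Derivatives in $\tau$ then fall only on the smooth design density and, in case (iii), on the normal density. Thus $\Pi_A$ has $L$ derivatives near zero, bounded uniformly in $A$ and $\eta$.

Let $g_\pm=g^0+\sum_{i:\,\epsilon_i=\pm1}h_{i\eta}$. Both functions belong to the model for small $\eta$, and $\|g_+-g_-\|_2\ge c_L\eta^{s+2}$. The bumps have disjoint supports, so the two probabilities of $A$ differ by $\sum_i\epsilon_i\Pi_A(i\eta)$. By Taylor's formula and (19), this is $O(\eta^L)$ uniformly in $A$.

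Take $\eta=N^{-2/L}$. The total variation distance between the two sample laws is then $O(N^{-1})$, while the regression functions are at least $c_LN^{-2(s+2)/L}$ apart. Choosing $L>2(s+2)/c$ and applying the two-point argument completes the proof. □
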